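\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hq}{\hat{q}}
\newcommand{\hth}{\hat{\theta}}
\newcommand{\cQ}{\mathcal{Q}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\inter}{int}

\begin{document}

\begin{center}
\textbf{On the Admissibility of Plug-in Predictive Densities in Exponential Families}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\sc Summary}
\end{center}
{\small
We ask when a data-dependent plug-in density can be admissible in a continuous exponential family, under $\alpha$-divergence loss with $-1\le\alpha<1$. For any parameter space, the estimator must belong to a finite-dimensional space of exponential polynomials. It follows that, in every steep continuous family, the maximum likelihood plug-in is inadmissible at each sample size for which the sufficient statistic has a density, and that no consistent sequence of estimators gives admissible plug-ins infinitely often. All data-dependent plug-ins are inadmissible if two or more observations are predicted, or if the natural parameter space contains no line. Admissible ones nevertheless exist. When the canonical statistic has semialgebraic support, they exist if and only if this support lies on a convex quadric. If the support is also bounded, we list them all.}

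\section{Introduction}

Let $X$ and $Y$ be independent random vectors in $\R^d$ with densities
\begin{equation}\label{model}
p_\theta(x)=e^{\theta\cdot x-K_X(\theta)},\qquad q_\theta(y)=e^{\theta\cdot y-K(\theta)}
\end{equation}
with respect to measures $\mu$ and $\nu$. Write $N=\{K<\infty\}$, and let $\theta$ range over a non-empty set $C\subset N\cap\{K_X<\infty\}$. A predictive density $\hq(\cdot\,;X)$ for $Y$ is assessed by the $\alpha$-divergence loss and its risk,
\begin{equation}\label{loss}
L_\alpha(\theta,\hq(\cdot\,;x))=\int h\!\left(\frac{\hq(y;x)}{q_\theta(y)}\right)q_\theta(y)\,\nu(dy),\qquad R_\alpha(\theta,\hq)=\E_\theta L_\alpha(\theta,\hq(\cdot\,;X)).
\end{equation}
Throughout, $-1\le\alpha<1$, $s=(1-\alpha)/2\in(0,1]$, and
\[
h(z)=\frac{1-z^{1-s}}{s(1-s)}\quad(s<1),\qquad h(z)=-\log z\quad(s=1).
\]
Kullback-Leibler loss is the case $\alpha=-1$, and $\alpha=0$ gives a multiple of Hellinger loss. Our standing assumption is:
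\begin{quote}
{\bf (A)} $\mu$ has a Lebesgue density, and $\nu$ gives no mass to any affine hyperplane.
\end{quote}

Two instances will recur. In the \emph{normal model}, $X\sim N_d(\theta,\sigma_X^2I_d)$ and $Y\sim N_d(\theta,\sigma_Y^2I_d)$, and (\ref{model}) applies to $X/\sigma_X^2$ and $Y/\sigma_Y^2$. In the \emph{sampling model}, $N$ has non-empty interior, $Y$ is the canonical statistic of one future observation, and $X$ is the sum of $n$ independent copies of $Y$. There (A) says only that $X$ has a Lebesgue density, since this implies the condition on $\nu$. We call the family \emph{continuous} if this holds for some $n$, and hence for all larger $n$. The vector $Y$ itself is often singular: it is $(z,z^2)$ for a normal observation $z$ with unknown mean and variance, and $(\log z,z)$ for a Gamma observation. As $h$ is strictly convex, Jensen's inequality shows that nothing is lost by reducing the past and future data to their sufficient statistics.

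A \emph{plug-in density} is a rule $q_{\hth}(y;x)=q_{\hth(x)}(y)$, where $\hth$ is a measurable map into $N$. We call it, and $\hth$, \emph{non-degenerate} if $\hth$ is not $\mu$-a.e.\ constant. Since Aitchison (1975), plug-ins have been regarded as deficient because they ignore the uncertainty about $\theta$. We examine how far this is true in finite samples, and obtain the following.

\begin{enumerate}
\item[{\bf (i)}] If $q_{\hth}$ is admissible, then $\hth$ lies in a finite-dimensional space of exponential polynomials that depends only on $\nu$ and $\alpha$. In many cases, including the normal, Gamma, Beta, Dirichlet and Wishart models, $\hth$ must be constant (Theorem \ref{main}). No regularity or moment condition is placed on $\hth$, and $C$ is arbitrary.
\item[{\bf (ii)}] In every steep continuous family the maximum likelihood plug-in is inadmissible whenever (A) holds. So is the plug-in of any consistent estimator, for all large $n$ (Theorem \ref{mle}).
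\item[{\bf (iii)}] Some standard families do have non-degenerate admissible plug-ins. When the support of $Y$ is bounded or semialgebraic, we give a necessary and sufficient condition for this, which involves neither $\alpha$ nor $n$ (Corollary \ref{iff}).
\end{enumerate}

Earlier finite-sample results of this kind rely on a group structure or on a particular model. Aitchison (1975), Murray (1977) and Ng (1980) compared equivariant rules. Fourdrinier et al.\ (2011) improved on normal plug-ins under Kullback-Leibler loss by expanding the variance, and L'Moudden et al.\ (2017) did so for Gamma scale models. Our starting point is L'Moudden and Marchand (2018), who treated the normal model for $|\alpha|<1$. They showed that variance expansion succeeds for $\hth(X)=aX$ with $0<a\le1$, and for any $\hth$ whose exponentially weighted mean squared error is bounded away from zero on $C$. They also raised the question of Bayesian improvements. For general smooth models the known comparisons are asymptotic (Komaki, 1996; Corcuera and Giummol\`e, 1999). Okudo and Komaki (2019) remark that Bayes predictive densities seldom lie in a finite-dimensional model; our results describe when they lie in the model itself. The excluded loss $\alpha=1$ is entirely different, as its Bayes rules are all plug-ins (Yanagimoto and Ohnishi, 2009). One of our tools is a complete class theorem. Such theorems were given by Brown, George and Xu (2008) for the normal model with $\alpha=-1$, and by Komaki (2011) and Kamiya (2026) for finite sample spaces.

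Section 2 opens with the von Mises-Fisher family, and Subsection 2.1 turns this example into a general construction. Subsection 2.2 contains the main theorem, and Subsection 2.3 its consequences for maximum likelihood and consistency. Subsection 2.4 gives an explicit dominating density when $Y$ is divisible. Examples are collected in Subsection 2.5.

\section{Main results}

For a non-zero measure $\pi$ on $\R^d$, put
\begin{equation}\label{bayes}
a_\pi(w)=\log\int e^{\theta\cdot w}\,\pi(d\theta),\qquad
\hq_\pi(y;x)=\frac{e^{a_\pi(x+sy)/s}}{\int e^{a_\pi(x+sz)/s}\,\nu(dz)}.
\end{equation}
The Bayes rule for a finite prior $\Pi$ on $C$ is proportional to $\{\int q_\theta(y)^s\,p_\theta(x)\,\Pi(d\theta)\}^{1/s}$ (Aitchison, 1975; Corcuera and Giummol\`e, 1999). It is therefore $\hq_\pi$ with $\pi=e^{-K_X-sK}\,\Pi$. If its Bayes risk is finite, it is a.e.\ unique by strict convexity, and so admissible. We call $\hq_\pi$ \emph{generalized Bayes} whenever it is well defined and $\pi$ is carried by the closure $\bar C$.

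Consider first the von Mises-Fisher family, for which $\nu$ is uniform on the unit sphere, and take $\pi=N_d(b,cI_d)$. Because $\|y\|=1$,
\[
a_\pi(x+sy)=b\cdot(x+sy)+\tfrac c2\|x+sy\|^2=s\,(b+cx)\cdot y+\text{terms free of }y .
\]
Thus $\hq_\pi$ is exactly the plug-in of $\hth(x)=b+cx$. As $K$ grows linearly, the prior $e^{(n+s)K}\pi$ is finite and has Gaussian tails, so this plug-in is admissible. The device of representing $e^{c\|w\|^2/2}$ as a Gaussian integral is familiar in statistical mechanics as the Hubbard-Stratonovich transformation.

The example works because a convex function that is not affine becomes affine on the support of $Y$. Accordingly, let $M=\supp\nu$ and $\Omega=\inter\conv M$. We say that a function is \emph{affine on $M$} if it agrees on $M$ with an affine function, and we define
\begin{align*}
\cQ&=\{Q:\ Q\text{ is symmetric positive semidefinite and }y^\top Qy\text{ is affine on }M\},\\
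Z&=\{\lambda\in\R^d:\ e^{\lambda\cdot y}\text{ is affine on }M\}.
\end{align*}
Both sets contain $0$. When $\cQ\ne\{0\}$, we say that $M$ \emph{lies on a convex quadric}.

\subsection{Case of a quadratic or exponential relation on $M$}

\begin{theorem}\label{exist}
Consider the sampling model with $C\supset\inter N$, and let $\theta_0\in\inter N$.
\begin{enumerate}
\item[{\bf (a)}] Let $Q\in\cQ\setminus\{0\}$, with $y^\top Qy=\eta\cdot y+\eta_0$ on $M$. Then the plug-in of
\[
\hth(x)=\theta_0+cQx+\tfrac{cs}{2}\,\eta
\]
is non-degenerate, proper Bayes and admissible for all small $c>0$. If $M$ is bounded, this holds for all $c>0$.
\item[{\bf (b)}] Let $\lambda\in Z\setminus\{0\}$, with $e^{\lambda\cdot y}=\eta\cdot y+\eta_0$ on $M$, and suppose that $\lambda\cdot y$ is bounded above on $M$. Then the same conclusions hold, for all $c>0$, with
\[
\hth(x)=\theta_0+\tfrac cs\,e^{\lambda\cdot x/s}\,\eta .
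\]
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} In each case we find $\pi$ on $\inter N$ such that $\hq_\pi=q_{\hth}$ and such that $\Pi=e^{(n+s)K}\pi$ is finite with finite Bayes risk. The loss is bounded if $s<1$. If $s=1$, we bound the Bayes risk by that of the constant rule $q_{\theta_0}$, using
\begin{equation}\label{klbound}
L_{-1}(\theta,q_{\theta_0})\le\log\E_\theta\frac{q_\theta(Y)}{q_{\theta_0}(Y)}=K(2\theta-\theta_0)-2K(\theta)+K(\theta_0)
\end{equation}
and the fact that $K$ has an affine minorant.

{\bf (a)} Since $Y^\top QY$ is affine in $Y$, we have $\E_{\theta_0}e^{\epsilon Y^\top QY/2}<\infty$ for some $\epsilon>0$, and for every $\epsilon>0$ if $M$ is bounded. The inequality $z^\top Q^{1/2}y\le\|z\|^2/(2\epsilon)+\epsilon\, y^\top Qy/2$ gives
\[
K(\theta_0+Q^{1/2}z)\le\text{const}+\|z\|^2/(2\epsilon),\qquad z\in\R^d .
\]
In particular $\theta_0+\mathrm{range}(Q)$ lies in $N$, and hence in $\inter N$. Let $\pi$ be the law of $\theta_0+Q^{1/2}z$ for $z\sim N_d(0,cI_d)$, with $c<\epsilon/(n+s)$. Then $\Pi$ is finite, and it integrates (\ref{klbound}), which is $O(1+\|z\|^2)$. Finally $a_\pi(w)=\theta_0\cdot w+\frac c2w^\top Qw$, so $a_\pi(x+sy)-s\hth(x)\cdot y$ does not depend on $y\in M$.

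{\bf (b)} For $t\ge0$ and $\theta\in N$ we have $K(\theta+t\lambda)\le K(\theta)+t\sup_M\lambda\cdot y$. Let $\pi$ be the law of $\theta_0+J\lambda/s$, where $J$ is Poisson with mean $c$. Then $\Pi$ is a finite measure on $\inter N$, and it integrates (\ref{klbound}), which is $O(1+J)$. Here $a_\pi(w)=\theta_0\cdot w+c(e^{\lambda\cdot w/s}-1)$, and again $a_\pi(x+sy)-s\hth(x)\cdot y$ does not depend on $y\in M$. By (A), $\eta\ne0$, and both estimators are non-degenerate. \qed

\subsection{General $\hth(X)$}

The converse has three steps. An admissible rule is generalized Bayes. For a plug-in, this gives a functional equation for $a_\pi$, whose solutions form a finite-dimensional space. Positivity of $\pi$ then eliminates most of those solutions. We start from a version of a classical result (Stein, 1955; Brown, 1986).

\begin{lemma}\label{approx}
Every inadmissible predictive density is dominated by an admissible one. If $\hq$ is admissible, there are finitely supported measures $\pi_k$ on $C$ such that $\hq_{\pi_k}\to\hq$, $\mu\times\nu$-a.e.
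\end{lemma}
\noindent{\bf Proof.} See the Appendix.

\medskip
Let $G=\inter\conv\supp\mu$ and $D=G+s\conv M$. Both sets are open and convex. By (A), $\mu(G^c)=0$.

\begin{theorem}\label{complete}
Under (A), every admissible $\hq$ is a.e.\ equal to a generalized Bayes density $\hq_\pi$ with $a_\pi$ finite on $D$.
\end{theorem}
\noindent{\bf Proof.} Take $\pi_k$ from Lemma \ref{approx}. Let $a_k=a_{\pi_k}$, a smooth convex function on $\R^d$, and let $e^{b_k(x)/s}$ be the denominator in (\ref{bayes}). For a.e.\ $(x,y)$,
\begin{equation}\label{conv}
a_k(x+sy)-b_k(x)\longrightarrow s\log\hq(y;x)\in[-\infty,\infty).
\end{equation}
Call $x\in\supp\mu$ \emph{good} if (\ref{conv}) holds for $\nu$-a.e.\ $y$ and there is a point $w$ for which the sequences $\nabla a_k(w)$ and $a_k(w)-b_k(x)$ are bounded.

{\bf (I)} \emph{Good points are dense in $\supp\mu$.} Let $B$ be a ball with $\mu(B)>0$. For $\mathbf y=(y_0,\dots,y_d)$, let $E(\mathbf y)$ be the set of $x\in B\cap\supp\mu$ such that (\ref{conv}) holds for $\nu$-a.e.\ $y$, and holds with a finite limit at each $y_i$. For a.e.\ $x$, the limit is finite on a set of positive $\nu$-measure. By (A), $\nu^{\otimes(d+1)}$-a.e.\ $\mathbf y$ is affinely independent. Fubini's theorem thus gives an affinely independent $\mathbf y$ for which $E(\mathbf y)$ has positive $\mu$-measure, and hence positive Lebesgue measure.

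Put $v_j=s(y_j-y_0)$. By the Lebesgue density theorem on lines, there is $x\in E(\mathbf y)$ such that, for each $j\ge1$, we can find $-1<t_1<t_2<0$ with $x+t_1v_j$ and $x+t_2v_j$ in $E(\mathbf y)$. Let $w=x+sy_0$, $\phi_k(t)=a_k(w+tv_j)$ and $\Delta_k(t)=\phi_k(t+1)-\phi_k(t)$. By (\ref{conv}), $\Delta_k(t)$ has a finite limit for $t=0,t_1,t_2$. Convexity of $\phi_k$ gives
\begin{align*}
\Delta_k(0)\ \ge\ \phi_k'(0)\ \ge\ \frac{\phi_k(t_2)-\phi_k(t_1)}{t_2-t_1}
&=\frac{\phi_k(t_2+1)-\phi_k(t_1+1)}{t_2-t_1}-\frac{\Delta_k(t_2)-\Delta_k(t_1)}{t_2-t_1}\\
&\ge\Delta_k(t_2)-\frac{\Delta_k(t_2)-\Delta_k(t_1)}{t_2-t_1}.
\end{align*}
So $v_j\cdot\nabla a_k(w)$ is bounded for every $j$. The $v_j$ form a basis and $a_k(w)-b_k(x)$ converges, so $x$ is good.

{\bf (II)} \emph{One normalization serves all good points.} If $w$ and $w'$ are attached to two good points, then
\[
\nabla a_k(w)\cdot(w'-w)\le a_k(w')-a_k(w)\le\nabla a_k(w')\cdot(w'-w),
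\]
so the middle term is bounded. Rescale each $\pi_k$ so that $a_k(w_*)=0$ at one such point $w_*$. Then $b_k(x)$ is bounded for every good $x$, and by (\ref{conv}) the convex set $\{w:\sup_ka_k(w)<\infty\}$ contains $x+sy$ for $\nu$-a.e.\ $y$. Its closure therefore contains $\supp\mu+sM$, and so the set itself contains $D$. The tangent planes at $w_*$ show that $\inf_ka_k(w)>-\infty$ for every $w$.

{\bf (III)} \emph{Passage to the limit.} Fix $w_0\in D$. The measures $e^{\theta\cdot w_0}\pi_k(d\theta)$ have bounded masses and bounded exponential moments of some small order. Along a subsequence they converge weakly to a measure $e^{\theta\cdot w_0}\pi(d\theta)$ on $\bar C$. For $w\in D$, the function $e^{\theta\cdot(w-w_0)}$ is uniformly integrable under them, because $w_0+(1+\delta)(w-w_0)\in D$ for some $\delta>0$. Hence $a_k\to a_\pi$ on $D$, and $a_\pi$ is finite there. For a.e.\ $x\in G$, applying (\ref{conv}) at a point $y\in M$ with $\hq(y;x)>0$ shows that $b_k(x)$ has a finite limit. Then (\ref{conv}) gives $\hq=\hq_\pi$ a.e. \qed

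\medskip
From now on, fix affinely independent points $y_0,\dots,y_d\in M$, and let $\ell_0,\dots,\ell_d$ be the associated barycentric coordinates. The function $y\mapsto a(x+sy)$ is affine on $M$ exactly when
\begin{equation}\label{fe}
a(x+sy)=\sum_{i=0}^d\ell_i(y)\,a(x+sy_i),\qquad y\in M .
\end{equation}
The next lemma is the key step. It requires no smoothness of $M$.

\begin{lemma}\label{finite}
Under (A), the set $Z$ is finite. Moreover, there is a non-zero polynomial $P$ in one variable, depending only on $\nu$, such that every real-analytic function $a$ on $D$ that satisfies (\ref{fe}) for all $x\in G$ also satisfies $P(s\partial_j)\,a=0$ for $j=1,\dots,d$.
\end{lemma}
\noindent{\bf Proof.} {\bf (I)} Among the embedded real-analytic submanifolds of $\R^d$ with positive $\nu$-measure, choose one, $V$, of least dimension. This dimension is positive since $\nu$ has no atoms. Choose $y_*\in V$ all of whose neighbourhoods in $V$ have positive measure; in particular $y_*\in M$. Let $\psi:U\to V$ be an analytic chart on a ball $U$ centred at $0$, with $\psi(0)=y_*$.

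The zeros of a non-zero analytic function $f$ on a ball $U'\subset U$ are covered by the countably many hypersurfaces $\{\partial^\beta f=0,\ \nabla\partial^\beta f\ne0\}$. Their images under $\psi$ are $\nu$-null, by the choice of $V$. Consequently,
\begin{equation}\label{uniq}
\text{if $F$ is analytic near $y_*$ and vanishes on $M$, then $F\circ\psi=0$ near $0$.}
\end{equation}
Also $\nu(\psi(U))>0$, so by (A) no non-zero affine function, real or complex, vanishes on $\psi(U)$.

{\bf (II)} Let $\mathcal A=\{\ell\circ\psi:\ell\text{ affine}\}$. Let $\mathcal L$ be the set of functionals $f\mapsto\sum_\beta c_\beta\,\partial^\beta f(0)$, with finitely many terms, that vanish on $\mathcal A$. An analytic function $f$ on $U$ that is annihilated by all of $\mathcal L$ lies in $\mathcal A$, because the derivatives at $0$ span the dual of the finite-dimensional space $\mathcal A+\R f$.

For $L\in\mathcal L$, define the polynomial $P_L(\lambda)=L(e^{\lambda\cdot(\psi-y_*)})$. Let $Z_0\subset\mathbb C^d$ be the set of common zeros of the $P_L$. By the preceding paragraph, $\lambda\in Z_0$ if and only if $e^{\lambda\cdot\psi}=\ell\circ\psi$ for some complex affine $\ell$. By (\ref{uniq}), $Z\subset Z_0$.

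Let $a$ be as in the statement and let $x\in G$. By (\ref{fe}) and (\ref{uniq}), $a(x+s\psi)$ agrees near $0$ with an element of $\mathcal A$. The chain rule then gives
\[
0=L\big(a(x+s\psi)\big)=\big(P_L(s\partial)a\big)(x+sy_*).
\]
By analyticity, $P_L(s\partial)a=0$ on $D$ for all $L\in\mathcal L$.

{\bf (III)} We claim that $Z_0$ is bounded. Otherwise take $\lambda_k\in Z_0$ with $\|\lambda_k\|\to\infty$. Then $e^{\lambda_k\cdot\psi}$ is a multiple of $g_k\circ\psi$, where $g_k$ is complex affine with coefficient vector of norm one. Pass to a subsequence with $g_k\to g\ne0$ and $\lambda_k/\|\lambda_k\|\to\xi\ne0$. Differentiation gives
\[
(\lambda_k\cdot\partial_i\psi)\,(g_k\circ\psi)=\partial_i(g_k\circ\psi).
\]
Dividing by $\|\lambda_k\|$ and letting $k\to\infty$, we get $(\xi\cdot\partial_i\psi)(g\circ\psi)=0$ on $U$ for all $i$. By (I), the analytic function $g\circ\psi$ is not identically zero. So $\xi\cdot\psi$ is constant, which contradicts (I).

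A bounded algebraic subset of $\mathbb C^d$ is finite, so $Z_0$ and $Z$ are finite. Let $P_0$ be a non-zero polynomial in one variable that vanishes at all coordinates of all points of $Z_0$. By Hilbert's Nullstellensatz, there is a power $P$ of $P_0$ such that each $P(\lambda_j)$ lies in the ideal generated by the $P_L$. The conclusion follows from (II). \qed

\begin{lemma}\label{marc}
Suppose that on a non-empty open set $a_\pi(w)=\sum_\kappa p_\kappa(w)e^{\kappa\cdot w}$, a finite sum over distinct $\kappa\in\mathbb C^d$ with non-zero polynomials $p_\kappa$. Then this identity holds on all of $\R^d$, and every $\kappa$ is real. If only $\kappa=0$ occurs, then $a_\pi$ has degree at most two.
\end{lemma}
\noindent{\bf Proof.} See the Appendix. The last assertion is due to Marcinkiewicz (1939).

\medskip
We can now prove the main theorem.

\begin{theorem}\label{main}
Assume (A), let $-1\le\alpha<1$, and let $C$ be arbitrary. Suppose that $\hth$ is non-degenerate and that $q_{\hth}$ is admissible. Then:
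\begin{enumerate}
\item[{\bf (a)}] $M\cap\Omega=\emptyset$, and $\nu$ is not a convolution power $\nu_1^{*m}$ with $m\ge2$.
\item[{\bf (b)}] For $\mu$-a.e.\ $x$,
\begin{equation}\label{form}
\hth(x)=\sum_{\lambda\in Z}u_\lambda(x)\,e^{\lambda\cdot x/s}.
\end{equation}
Here $Z$ is finite, and the $u_\lambda$ are $\R^d$-valued polynomials whose degree in each variable is less than an integer $r$ that depends only on $\nu$.
\item[{\bf (c)}] If $Z=\{0\}$, then $\hth(x)=Qx+b$ a.e., with $Q\in\cQ\setminus\{0\}$ and $b\in\R^d$.
\item[{\bf (d)}] In the sampling model, $N$ contains a line.
\end{enumerate}
A non-degenerate plug-in for which one of these conclusions fails is dominated by an admissible generalized Bayes density.
\end{theorem}
\noindent{\bf Proof.} The last statement follows from the others, Lemma \ref{approx} and Theorem \ref{complete}.

By Theorem \ref{complete}, $q_{\hth}=\hq_\pi$, where $a=a_\pi$ is finite, and hence convex and analytic, on $D$. For $\mu$-a.e.\ $x$, the difference $a(x+sy)-s\hth(x)\cdot y$ is $\nu$-a.e.\ constant, and so constant on $M$. Thus (\ref{fe}) holds for a set of $x$ of positive Lebesgue measure, and by analyticity for all $x\in G$. Moreover $\hth$ agrees a.e.\ with
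\begin{equation}\label{vartheta}
\vartheta(x)=\frac1s\sum_{i=0}^da(x+sy_i)\,\nabla\ell_i .
\end{equation}
If $\pi$ were a point mass, $\vartheta$ would be constant. So $\pi$ is not a point mass. We shall also use the equality case of the Cauchy-Schwarz inequality:
\begin{equation}\label{cs}
a(w+v)+a(w-v)=2a(w)\quad\Longrightarrow\quad\theta\cdot v\text{ is $\pi$-a.e.\ constant}.
\end{equation}

{\bf (a)} Fix $x\in G$. The left side of (\ref{fe}) minus the right side is convex on $\conv M$ and vanishes on $M$, so it is non-positive. If it vanished at a point of $\Omega$, it would vanish on all of $\Omega$, and (\ref{cs}) would make $\pi$ a point mass. Hence $M\cap\Omega=\emptyset$.

Suppose that $\nu=\nu_1^{*m}$ with $m\ge2$. Then there is $z$ such that $M$ contains the three equally spaced points $z+2y$, $z+y+y'$ and $z+2y'$ for all $y,y'\in\supp\nu_1$. By (\ref{fe}) and (\ref{cs}), $\theta\cdot(y-y')$ is $\pi$-a.e.\ constant. These differences span $\R^d$, so $\pi$ is again a point mass, a contradiction.

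{\bf (b)} Solve the equations of Lemma \ref{finite} on a box, one variable at a time. This gives $a(w)=\sum_\lambda p_\lambda(w)e^{\lambda\cdot w/s}$, a finite sum with non-zero polynomials $p_\lambda$ of degree less than $r=\deg P$ in each variable. By Lemma \ref{marc}, the formula holds on $\R^d$ and each $\lambda$ is real. By analyticity, (\ref{fe}) now holds for all $x\in\R^d$. This equation is preserved by constant-coefficient differential operators, and each $e^{\lambda\cdot w/s}$ is obtained from $a$ by such an operator. Hence $e^{\lambda\cdot y}=\sum_i\ell_i(y)e^{\lambda\cdot y_i}$ on $M$, that is, $\lambda\in Z$. Substitution in (\ref{vartheta}) gives (\ref{form}).

{\bf (c)} By Lemma \ref{marc}, $a(w)=\frac12w^\top Qw+b_0\cdot w+c_0$, and $Q$ is positive semidefinite by convexity. Then (\ref{fe}) says that $Q\in\cQ$, and (\ref{vartheta}) gives $\vartheta(x)=Qx+b$. Non-degeneracy forces $Q\ne0$.

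{\bf (d)} Here $G=n\Omega$. We have $n\ge2$, since for $n=1$ the measure $\nu$ has a Lebesgue density and $M$ meets $\Omega$.

First, $\vartheta(x)\in N$ for every $x\in G$. Indeed, this is equivalent to $\int e^{a(x+sy)/s}\nu(dy)<\infty$. The set of such $x\in G$ is convex by H\"older's inequality and has full $\mu$-measure, so it is all of $G$.

Choose $x_0\in(n-s)\Omega$, so that $x_0+sM\subset G$. Applying (\ref{fe}) in $y$ and then in $y'$, we obtain a symmetric matrix $H$, a vector $\theta_*$ and a constant $c_*$ such that, for $y,y'\in M$,
\begin{equation}\label{biaffine}
a(x_0+sy+sy')=s\,y^\top Hy'+s\,\theta_*\cdot(y+y')+c_*,\qquad\vartheta(x_0+sy')=\theta_*+Hy' .
\end{equation}
If $H=0$, then (\ref{cs}) applies with $w=x_0+sy+sy'$ and $v=s(y-y')$, and $\pi$ is a point mass. So $H\ne0$.

Let $\Gamma$ and $\Gamma_N$ be the recession cones of $\bar\Omega$ and $\bar N$, and let $\Gamma^\circ$ be the polar cone of $\Gamma$. We have three inclusions.
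\begin{itemize}
\item $\Gamma^\circ\subset\Gamma_N$. If $v\cdot y$ is bounded above on $M$, then $N+v\subset N$. The set of such $v$ has closure $\Gamma^\circ$ (Rockafellar, 1970, Corollary 14.2.1).
\item $H\Gamma\subset\Gamma_N$, because $\theta_*+H\bar\Omega\subset\bar N$ by (\ref{biaffine}).
\item $-H\Gamma\subset\Gamma^\circ$. Subtract a tangent plane of $a$ from the first expression in (\ref{biaffine}). The result is affine in each of $y$ and $y'$ and is non-negative on $M\times M$, hence on $\bar\Omega\times\bar\Omega$. Evaluate it at $y=m+tu$, $y'=m+tv$, with $m\in\Omega$ and $u,v\in\Gamma$. Letting $t\to\infty$ gives $u^\top Hv\ge0$.
\end{itemize}
If $Hu\ne0$ for some $u\in\Gamma$, then $\pm Hu\in\Gamma_N$. Otherwise $\Gamma\subset\ker H$, and the non-zero subspace $\mathrm{range}(H)$ lies in $\Gamma^\circ\subset\Gamma_N$. In both cases $\Gamma_N$ contains a line, and the parallel line through an interior point of $N$ lies in $N$. \qed

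\medskip
Theorems \ref{exist} and \ref{main} together give exact criteria.

\begin{corollary}\label{iff}
Consider the sampling model under (A), with $C\supset\inter N$.
\begin{enumerate}
\item[{\bf (a)}] If $M$ is semialgebraic, a non-degenerate admissible plug-in exists if and only if $M$ lies on a convex quadric.
\item[{\bf (b)}] If $M$ is bounded, one exists if and only if $\cQ\ne\{0\}$ or $Z\ne\{0\}$.
\item[{\bf (c)}] If $M$ is bounded and semialgebraic, then $q_{\hth}$ is admissible if and only if $\hth(x)=Qx+b$ a.e., for some $Q\in\cQ$ and $b\in\R^d$.
\end{enumerate}
\end{corollary}
\noindent{\bf Proof.} Let $M$ be semialgebraic, and suppose that $e^{\lambda\cdot y}=\ell(y)$ on $M$ with $\lambda\ne0$ and $\ell$ affine. The image of $M$ under $y\mapsto(\lambda\cdot y,\ell(y))$ is a semialgebraic subset of the graph of the exponential function. It is infinite by (A), so it contains an arc, which is impossible for a transcendental function. Hence $Z=\{0\}$.

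All three parts now follow from Theorem \ref{exist} and Theorem \ref{main}(c). For sufficiency in (c), note that $C=\R^d$, and take $c=1$ and $\theta_0=b-s\eta/2$. The constant rule $q_b$ is admissible because it alone has zero risk at $b$. \qed

\subsection{Maximum likelihood and consistent estimators}

In this subsection the family is \emph{steep}, as it is whenever $N$ is open. Then $\nabla K$ is an analytic diffeomorphism of $\inter N$ onto $\Omega$, and its inverse $\tau(m)$ maximizes $\theta\cdot m-K(\theta)$ (Barndorff-Nielsen, 1978, Chapter 9). The maximum likelihood estimator over $N$ is $\tau(X/n)$.

\begin{theorem}\label{mle}
Consider the sampling model for a steep continuous family, with any $C$ and any $\alpha\in[-1,1)$.
\begin{enumerate}
\item[{\bf (a)}] For every $n$ at which (A) holds, the maximum likelihood plug-in is inadmissible. So is the plug-in of every conjugate posterior mode $\tau\big((X+n_0m_0)/(n+n_0)\big)$, where $n_0>0$ and $m_0\in\Omega$.
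\item[{\bf (b)}] If $\hth_n\to\theta$ in probability under every $\theta$ in a non-empty open set $O\subset N$, then $q_{\hth_n}$ is inadmissible for all but finitely many $n$.
\end{enumerate}
\end{theorem}
\noindent{\bf Proof.} The estimators in (a) are non-degenerate, as are those in (b) for large $n$. By Theorem \ref{main}(a) we may therefore assume that $M\cap\Omega=\emptyset$, so that $\Omega$ has a boundary point $m_*$.

{\bf (I)} \emph{The map $\tau$ does not agree with an entire map on any set of positive Lebesgue measure.} Otherwise the two agree on $\Omega$, and $\tau(m)$ has a finite limit $\theta_*$ as $m\to m_*$. As $K$ is lower semicontinuous, $\theta_*$ maximizes $\theta\cdot m_*-K(\theta)$. Let $v$ be an outer normal to $\Omega$ at $m_*$. By (A), $v\cdot y<v\cdot m_*$ for $\nu$-a.e.\ $y$, so $K(\theta_*+v)<K(\theta_*)+v\cdot m_*$. This contradicts maximality. Part (a) now follows from (\ref{form}).

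{\bf (II)} For (b), suppose that $q_{\hth_n}$ is admissible for infinitely many $n$, and consider only those $n$. Take $\hth_n$ in the form (\ref{form}), put $f_n(m)=\hth_n(nm)$, and fix an open ball $B$ whose closure lies in $\nabla K(O)$. We show that $f_n\to\tau$ in Lebesgue measure on $B$.

Let $A_n=\{m\in B:\|f_n(m)-\tau(m)\|>\epsilon\}$, and let $u\in B$. Under the parameter $\tau(u)$, the probability that $X/n\in A_n$ tends to zero, by consistency and the law of large numbers. For i.i.d.\ vectors with finite covariance and an absolutely continuous convolution power, the central limit theorem holds in total variation (Prokhorov's theorem; see Bally and Caramellino, 2016). Hence $\int_{A_n}\varphi_{n,u}(m)\,dm\to0$, where $\varphi_{n,u}$ is the normal density with mean $u$ and covariance $\nabla^2K(\tau(u))/n$. The eigenvalues of $\nabla^2K(\tau(u))$ are bounded away from $0$ and $\infty$ on $B$. Restricting to $\|u-m\|\le n^{-1/2}$ then shows that $\int_B\varphi_{n,u}(m)\,du\ge c>0$ for all $m\in B$ and all large $n$. Integrating over $u\in B$ and using bounded convergence, we find that the Lebesgue measure of $A_n$ tends to zero. Pass to a subsequence along which $f_n\to\tau$ a.e.\ on $B$.

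{\bf (III)} Fix $j$ and $\delta>0$, and let $T$ be translation by $\delta$ in the $j$th coordinate. By (\ref{form}),
\[
\prod_{\lambda\in Z}\big(T-e^{n\lambda_j\delta/s}\big)^rf_n=0 ,
\]
where neither $Z$ nor $r$ depends on $n$. Divide each factor $T-e^{n\lambda_j\delta/s}$ with $\lambda_j>0$ by $-e^{n\lambda_j\delta/s}$. As $n\to\infty$, the factors tend to $1$, $T-1$ or $T$ according as $\lambda_j$ is positive, zero or negative. So there are integers $k\ge0$ and $l\ge1$, free of $\delta$, such that $T^k(T-1)^l\tau(m)=0$ for a.e.\ $m$ whose translates in this product stay in $B$. By continuity this holds for all such $m$. Dividing by $\delta^l$ and letting $\delta\to0$ gives $\partial_j^l\tau=0$ on $B$. As $j$ is arbitrary, $\tau$ is a polynomial on $B$, which contradicts (I). \qed

\begin{remark}
Continuity cannot be dropped. For one future Bernoulli observation, the Kullback-Leibler Bayes rule under the uniform prior is the plug-in of $(X+1)/(n+2)$, which is both admissible and consistent. Theorem \ref{mle} shows that no steep continuous family has such a rule.
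\end{remark}

\subsection{An explicit improvement}

The dominating densities in Theorem \ref{main} come from a compactness argument. When $Y$ can be split in two, an explicit improvement is obtained by a Rao-Blackwell step on a statistic suggested by (\ref{bayes}).

Suppose that $\nu=\nu'*\nu''$, so that $Y=Y'+Y''$ with independent summands having densities $q'_\theta$ and $q''_\theta$ of the form (\ref{model}). Given $\hth$, define the finite measure
\[
\rho_\theta(dx,dy')=p_\theta(x)\,q'_\theta(y')^s\,q'_{\hth(x)}(y')^{1-s}\,\mu(dx)\,\nu'(dy').
\]
Up to a constant, it depends on $\theta$ only through the factor $e^{\theta\cdot w}$, where $w=x+sy'$. Hence the conditional law $\gamma(dx\,|\,w)$ of $x$ given $w$ is free of $\theta$. Let $q^*(\cdot\,;x)$ be the density of $Y'+Y''$ when we draw, in turn,
\[
Y'\sim q'_{\hth(x)},\qquad X^*\sim\gamma(\cdot\,|\,x+sY'),\qquad Y''\sim q''_{\hth(X^*)} .
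\]

\begin{theorem}\label{rb}
We have $R_\alpha(\theta,q^*)\le R_\alpha(\theta,q_{\hth})$ for all $\theta$. Unless $\hth(x)$ is $\mu\times\nu'$-a.e.\ a function of $x+sy'$, the inequality is strict at every $\theta$ with $R_\alpha(\theta,q_{\hth})<\infty$.
\end{theorem}
\noindent{\bf Proof.} The plug-in has the same loss for the pair $(Y',Y'')$ as for the sum, since its likelihood ratio depends only on the sum. The loss of $q^*$ is at most that of the joint density of the pair that generates it. It is thus enough to compare the two densities for the pair.

Both have the form $q'_{\hth(x)}(y')\,g(y'';x,y')$. Since $h(zz')=h(z)+z^{1-s}h(z')$, the risk of such a density is
\[
\E_\theta L'(\theta,q'_{\hth(X)})+\int L''(\theta,g(\cdot\,;x,y'))\,\rho_\theta(dx,dy'),
\]
where $L'$ and $L''$ are the losses (\ref{loss}) for $Y'$ and $Y''$. For the plug-in, $g=q''_{\hth(x)}$. For $q^*$, $g$ is the conditional $\rho_\theta$-mean of $q''_{\hth(x)}$ given $w$. As $L''(\theta,\cdot)$ is strictly convex, the conditional Jensen inequality gives the comparison. Equality at a finite value requires $q''_{\hth(x)}$, and so $\hth(x)$, to be a function of $w$; for this last step, and hence for the strictness assertion, we take $\nu''$ not carried by a hyperplane. \qed

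\subsection{Examples}

In the sampling models below, $n$ is large enough for (A) to hold. Statements of existence refer to $C=N$.

\begin{example}[The normal model]
Here $M=\R^d$, so every non-degenerate plug-in is inadmissible, for every $C$. Take for $Y'$ and $Y''$ two i.i.d.\ normal halves of the canonical statistic. Then $(x,w)$ has a positive density on $\R^{2d}$, and $\hth(x)$ can be a function of $w$ only if it is constant. So $q^*$, which does not depend on $C$, is strictly better at every $\theta\in\R^d$ where the plug-in has finite risk.

Theorem \ref{complete} also applies to the known improvements. In the original coordinates, an admissible rule has Lebesgue density proportional to
\[
\exp\big\{s^{-1}a_\pi(x/\sigma_X^2+sy/\sigma_Y^2)-\|y\|^2/(2\sigma_Y^2)\big\}.
\]
If this is a normal density $N_d(m(x),\Sigma(x))$, then $a_\pi$ is quadratic and $\pi$ is proportional to some $N_d(b,Q)$. Matching coefficients gives $\Sigma^{-1}=I_d/\sigma_Y^2-sQ/\sigma_Y^4$. With the positive semidefinite matrix $A=\Sigma Q/(\sigma_X^2\sigma_Y^2)$, we obtain
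\[
m(x)=Ax+b',\qquad\Sigma=\sigma_Y^2I_d+s\,\sigma_X^2A,\qquad b+\mathrm{range}(A)\subset\bar C .
\]
Consider a variance expansion $N_d(\hth(X),c^2\sigma_Y^2I_d)$ with $c>1$, as studied by L'Moudden and Marchand (2018). It is itself inadmissible unless $\hth(X)=aX+b'$ for a scalar $a$, $c^2=1+a(1-\alpha)\sigma_X^2/(2\sigma_Y^2)$, and $C$ is dense in $\R^d$.
\end{example}

\begin{example}[Only constant plug-ins can be admissible]
By Theorem \ref{main}(a), this is so in every continuous one-parameter family, and in every continuous family when two or more observations are predicted jointly. By Theorem \ref{main}(d), it is so for the two-parameter Gamma, Beta, Dirichlet, inverse Gaussian and Wishart families, and for centred Gaussian graphical models. In each case $C$ may be restricted in any way.
\end{example}

\begin{example}[Unknown mean and covariance]
For $z\sim N_p(\xi,\Sigma)$ and $n\ge p+1$, the vector $Y$ consists of the $z_i$ and the products $z_iz_j$, $i\le j$. Its support is semialgebraic. If $Q\in\cQ$, then $y^\top Qy$ is a sum of squares of polynomials in $z$ and has degree at most two. So $\cQ$ consists exactly of the positive semidefinite forms in the coordinates $z_i$. Non-degenerate admissible plug-ins therefore exist. By Theorem \ref{main}(c), each has a non-random $\hat\Sigma$ and a $\hat\xi$ that is affine in the sample mean. Any plug-in whose covariance estimate depends on the data is inadmissible.
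\end{example}

\begin{example}[Bounded statistics]
For the von Mises-Fisher family, $\cQ=\{cI_d:c\ge0\}$. The admissible plug-ins are precisely those of $\hth(x)=b+cx$ with $c\ge0$, for all $n\ge2$ and all $\alpha\in[-1,1)$.

For $z\in(0,1)$ with Lebesgue carrier measure, the statistic $(z,z^2)$ allows non-degenerate admissible plug-ins, whereas $(z,z^3)$ does not. The truncated Gamma family, with density proportional to $z^{\theta_1}e^{\theta_2z}$ on $(0,1)$, shows that the exponential terms in (\ref{form}) do occur. Here $(1,0)\in Z$. By Theorem \ref{exist}(b), a constant $\hth_1>-1$ together with $\hth_2=b+c\,(z_1\cdots z_n)^{1/s}$, $c>0$, gives an admissible plug-in.
\end{example}

\section{Concluding remarks}

In a continuous exponential family, a data-dependent plug-in can be admissible only if the canonical statistic satisfies a convex quadratic relation or an exponential relation. Even then, in a steep family, the estimator cannot be the maximum likelihood estimator, and a sequence of such estimators cannot be consistent. This gives the usual objection to plug-in densities an exact form that uses neither invariance nor an asymptotic expansion of the risk.

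Three questions remain open. First, we have not decided whether non-degenerate admissible plug-ins exist in one residual case: $\cQ=\{0\}$, $N$ contains a line, $Z\ne\{0\}$, and $\lambda\cdot y$ is unbounded above on $M$ for every non-zero $\lambda\in Z$. The statistic $(\log z,z,z^3)$ on $(0,\infty)$ is an example; Theorems \ref{main} and \ref{mle} do not exclude this case from their scope. Second, the generalized Bayes improvements are shown to exist but are not computed, while the explicit rule $q^*$ need not be admissible. Third, discrete families behave differently, and it would be interesting to know which of them have plug-ins that are both consistent and admissible.

\section{Appendix}

\subsection*{Proof of Lemma \ref{approx}}

Let $\mathcal D$ be the set of a.e.\ classes of measurable $g\ge0$ with $\int g(y;x)\nu(dy)\le1$ for $\mu$-a.e.\ $x$. Equip it with convergence in probability under one of the mutually equivalent laws of $(X,Y)$, which makes it a separable metric space. Define $R_\alpha(\theta,g)\in[0,\infty]$ by (\ref{loss}). Since $h$ is decreasing, adding mass to $g$ to make it a density does not increase its risk. Hence an admissible density is not dominated in $\mathcal D$.

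The map $R_\alpha(\theta,\cdot)$ is convex. It is also lower semicontinuous, by Fatou's lemma: the ratios $g/q_\theta$ have expectation at most one and $h(z)=o(z)$ at infinity, so the negative parts of $h(g/q_\theta)$ are uniformly integrable.

We use the following form of convex compactness (cf.\ \v{Z}itkovi\'c, 2010).
\begin{quote}
$(*)$ A family of closed convex subsets of $\mathcal D$ with the finite intersection property has a common point.
\end{quote}
By the Lindel\"of property it suffices to treat a sequence of sets. Choose $g_k$ in the first $k$ of them. By the theorem of Koml\'os (1967), an $L^1$-bounded sequence of random variables has a subsequence whose Ces\`aro means converge almost surely. Apply this to $g_k/q_\theta$. The resulting limit $g$ is in $\mathcal D$ by Fatou's lemma. It lies in each of the sets, because it is unchanged when finitely many terms are omitted. This proves $(*)$.

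By $(*)$, every chain for the ordering by risk functions has a lower bound. Zorn's lemma gives the first assertion.

Now let $\hq$ be admissible, and let $C_0=\{\theta\in C:R_\alpha(\theta,\hq)<\infty\}$. This set is not empty, for otherwise a constant rule $q_\theta$ would dominate $\hq$. Fix $\theta_0\in C_0$ and $\epsilon>0$, and put $r^*(\theta)=R_\alpha(\theta,\hq)-\epsilon\,\mathbf 1_{\{\theta=\theta_0\}}$. The sets $\{g:R_\alpha(\theta,g)\le r^*(\theta)\}$, $\theta\in C_0$, have no common point. By $(*)$, the same is true for finitely many distinct parameters $\theta_0,\dots,\theta_J$. The set
\[
\mathcal R=\{r\in\R^{J+1}:\text{ for some }g\in\mathcal D,\ r_j\ge R_\alpha(\theta_j,g)\text{ for all }j\}
\]
is convex, is closed by $(*)$, and does not contain $(r^*(\theta_j))_j$. Strict separation gives weights $\Pi_j\ge0$ with $\sum_j\Pi_jr_j>\sum_j\Pi_jr^*(\theta_j)$ on $\mathcal R$. Taking for $r$ the risk vector of $\hq$ shows that $\Pi_0>0$.

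Let $\hq_\pi$ be the Bayes rule for these weights, and let $g=(\hq+\hq_\pi)/2$. Since $g\ge\hq/2$, it has finite risk at each $\theta_j$. With sums over those $j$ for which $\Pi_j>0$,
\[
\sum_j\Pi_j\left\{\frac{R_\alpha(\theta_j,\hq)+R_\alpha(\theta_j,\hq_\pi)}2-R_\alpha(\theta_j,g)\right\}
\le\sum_j\Pi_j\{R_\alpha(\theta_j,\hq)-R_\alpha(\theta_j,g)\}<\Pi_0\,\epsilon .
\]
Each term on the left is non-negative. Therefore
\[
\E_{\theta_0}\,\Phi\!\left(\frac{\hq(Y;X)}{q_{\theta_0}(Y)},\frac{\hq_\pi(Y;X)}{q_{\theta_0}(Y)}\right)<\epsilon,
\qquad\Phi(z,z')=\frac{h(z)+h(z')}2-h\!\left(\frac{z+z'}2\right).
\]
Take $\epsilon=2^{-k}$ and call the resulting measure $\pi_k$. The integrands then tend to zero a.e. When $h(z)$ is finite, $\Phi(z,\cdot)$ vanishes at $z$ and is strictly monotone on each side of $z$. Hence $\hq_{\pi_k}\to\hq$ a.e. \qed

\subsection*{Proof of Lemma \ref{marc}}

Choose $w_0$ in the open set with $p_\kappa(w_0)\ne0$ for all $\kappa$. For $v\in\R^d$, let $g(z)$ be the given exponential polynomial evaluated at $w_0+zv$, $z\in\mathbb C$. Near $0$, the entire function $e^g$ is the two-sided Laplace transform of a finite positive measure on $\R$. A finite endpoint of the interval of convergence of such a transform is a singular point (Lukacs, 1970, Theorem 7.1.1). So the transform converges everywhere and equals $e^g$. As $v$ is arbitrary, the first assertion follows. We also obtain $\mathrm{Re}\,g(z)\le g(\mathrm{Re}\,z)$.

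For $R>0$, the function $u=1+\max_{[-R,R]}g-\mathrm{Re}\,g$ is therefore positive and harmonic on the strip $|\mathrm{Re}\,z|<R$. Harnack's gradient estimate on discs of radius $R$ gives $|\nabla u(it)|\le2u(it)/R$ for real $t$. Integrating this inequality along the imaginary axis yields
\[
|g'(it)|=|\nabla u(it)|\le\frac2R\,u(0)\,e^{2|t|/R}.
\]
Thus $f(t)=g'(it)$ is $O(e^{\epsilon|t|})$ for every $\epsilon>0$, and so is every linear combination of its translates.

Suppose that some $\kappa$ is not real. Choose $v$ so that the products of $v$ with the various exponents are distinct and $\kappa\cdot v$ is not real. The span of the translates of $f$ is finite-dimensional, and hence closed under differentiation, so it contains $e^{i(\kappa\cdot v)t}$. This function grows exponentially in one direction, a contradiction.

Finally, the theorem of Marcinkiewicz (1939) states that a characteristic function of the form $e^p$, with $p$ a polynomial, has $\deg p\le2$. Applied to $e^{g(it)-g(0)}$ for every $v$, it gives the last assertion. \qed

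\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Aitchison, J. (1975). Goodness of prediction fit. {\it Biometrika}, 62, 547--554.
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. {\it Bernoulli}, 22, 2442--2485.
\item Barndorff-Nielsen, O. (1978). {\it Information and Exponential Families in Statistical Theory}. Wiley.
\item Brown, L.D. (1986). {\it Fundamentals of Statistical Exponential Families}. IMS.
\item Brown, L.D., George, E.I. and Xu, X. (2008). Admissible predictive density estimation. {\it Ann. Statist.}, 36, 1156--1170.
\item Corcuera, J.M. and Giummol\`e, F. (1999). A generalized Bayes rule for prediction. {\it Scand. J. Statist.}, 26, 265--279.
\item Fourdrinier, D., Marchand, \'E., Righi, A. and Strawderman, W.E. (2011). On improved predictive density estimation with parametric constraints. {\it Electron. J. Statist.}, 5, 172--191.
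\item Kamiya, K. (2026). Bayes prior selection by alpha divergence. arXiv:2612.19966.
\item Komaki, F. (1996). On asymptotic properties of predictive distributions. {\it Biometrika}, 83, 299--313.
\item Komaki, F. (2011). Bayesian predictive densities based on latent information priors. {\it J. Statist. Plann. Inference}, 141, 3705--3715.
\item Koml\'os, J. (1967). A generalization of a problem of Steinhaus. {\it Acta Math. Acad. Sci. Hungar.}, 18, 217--229.
\item L'Moudden, A. and Marchand, \'E. (2018). On predictive density estimation under $\alpha$-divergence loss. arXiv:1806.02600.
\item L'Moudden, A., Marchand, \'E., Kortbi, O. and Strawderman, W.E. (2017). On predictive density estimation for Gamma models with parametric constraints. {\it J. Statist. Plann. Inference}, 185, 56--68.
\item Lukacs, E. (1970). {\it Characteristic Functions}, 2nd ed. Griffin.
\item Marcinkiewicz, J. (1939). Sur une propri\'et\'e de la loi de Gauss. {\it Math. Z.}, 44, 612--618.
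\item Murray, G.D. (1977). A note on the estimation of probability density functions. {\it Biometrika}, 64, 150--152.
\item Ng, V.M. (1980). On the estimation of parametric density functions. {\it Biometrika}, 67, 505--506.
\item Okudo, M. and Komaki, F. (2019). Bayes extended estimators for curved exponential families. arXiv:1906.07514.
\item Rockafellar, R.T. (1970). {\it Convex Analysis}. Princeton University Press.
\item Stein, C. (1955). A necessary and sufficient condition for admissibility. {\it Ann. Math. Statist.}, 26, 518--522.
\item Yanagimoto, T. and Ohnishi, T. (2009). Bayesian prediction of a density function in terms of $e$-mixture. {\it J. Statist. Plann. Inference}, 139, 3064--3075.
\item \v{Z}itkovi\'c, G. (2010). Convex compactness and its applications. {\it Math. Financ. Econ.}, 3, 1--12.
\end{list}}

\end{document}
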